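\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bn}{\boldsymbol{n}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bM}{\boldsymbol{M}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}

\title{Sharp Sample Complexity of Deep Generative Networks\\ at Every Noise Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Deep Generative Network (DGN) with ReLU activations and Gaussian latent variables is a mixture with one component per affine region, and it can have exponentially many regions. We determine, up to absolute constants, how many samples it takes to learn such a distribution. Consider fully connected networks of width $m$ and depth $L$, with $W$ parameters bounded by $\beta\in[1,\infty]$ and output noise $\sigma\in[0,1]$. Total variation error $\varepsilon$ costs
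\[
\Theta\big(W\varepsilon^{-2}\log\min\{(\beta m)^L/\sigma,\;R\}\big)
\]
samples, where $R$ is the maximal number of regions. This holds when the depth exceeds a constant, the depth and the latent and output dimensions are at most $m$, and $\varepsilon$ lies between $m^{-L/40}$ and a small constant. The cost stays finite for unbounded weights and zero noise. It can exceed the VC dimension of the same network by nearly a factor of the latent dimension. Exact maximum likelihood is optimal while the first term of the minimum is the smaller one, and it can fail as the noise vanishes. A minimum distance estimator built from the region-by-region form of the marginal is optimal in the remaining range.
\end{abstract}

\section{Introduction}

A Deep Generative Network (DGN) produces an observation $\bx$ by passing a Gaussian latent vector $\bz$ through a neural network and adding noise. This is the model behind the variational autoencoder \cite{kw}. Balestriero, Paris and Baraniuk \cite{bpb} showed that, for continuous piecewise affine (CPA) networks, its marginal and posterior are explicit sums over the regions of a latent partition. They used these sums to train by Expectation-Maximization (EM), and suggested comparing the fitted models by criteria such as AIC \cite{akaike}, which charge a fixed price per parameter.

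Their formula raises a statistical question. It describes a DGN both as a model with $W$ parameters and as a mixture of up to $R$ components, where $R$ is exponential in the product of the depth and the latent dimension. Which number governs the amount of data needed? And if the exact likelihood could be maximized, would that use the data optimally?

Earlier guarantees in strong metrics are of two kinds. (i) Some concern generators with a simple density, namely a single ReLU layer \cite{wds} or an invertible network \cite{bmr,liang}. (ii) Others cover a bounded parameter set by a grid \cite{chae}; these bounds diverge as the noise decreases or the weights grow. Nearly matching bounds without restrictions on the parameters are known for supervised ReLU networks \cite{bhlm} and for Gaussian mixtures \cite{ashtiani}. We know of no published counterpart for DGNs.

{\bf\em We find the minimax rate for learning a ReLU DGN in total variation, jointly in its width, depth, latent dimension, weight bound and noise level. Each parameter costs the logarithm of the smaller of two quantities: the gain of the network relative to the noise, and its number of regions.}

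Three consequences follow. (i) Every CPA architecture can be learned from polynomially many samples, whatever its weights, with no invertibility and even with no noise. (ii) Parameter counting can be wrong by a polynomial factor: at constant depth, order $W^{3/2}$ samples may be needed. (iii) This excess is caused by the latent variables being hidden, and it disappears when they are observed.

Our contributions are the following.

{\bf [C1]} We give the rate (Sec.~\ref{sec:rate}) and prove the lower bound (Sec.~\ref{sec:lower}). The construction uses the latent variables as a random mask, which exposes far more digits of each weight than the network could extract by computation.

{\bf [C2]} We show that exact maximum likelihood attains the rate unless the noise is very small or the weights are very large, and that it is not consistent uniformly in the noise level (Sec.~\ref{sec:mle}).

{\bf [C3]} We prove an upper bound that is free of the weights and the noise, for arbitrary widths and misspecified data (Sec.~\ref{sec:mde}). We then compare it with learning from observed latent variables (Sec.~\ref{sec:complete}).

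Proofs are collected in the Supplementary Material. The letters $c,C$ and the symbols $O,\lesssim,\asymp$ refer to absolute positive constants.

\section{Background}

{\bf Piecewise Affine Deep Generative Networks.}
A generator $g_\theta:\R^S\to\R^D$ consists of $L\ge2$ affine layers of widths $D^0=S,D^1,\dots,D^L=D$, with an activation after each layer but the last. The activation is $\rho(t)=\max(t,0)$ unless stated otherwise. We write $P_\theta$ for the law of
\[
\bx=g_\theta(\bz)+\boldsymbol\epsilon,\qquad \bz\sim\mathcal N(0,I_S),\quad\boldsymbol\epsilon\sim\mathcal N(0,\bSigma_{\bx})\ \text{independent}.
\]
The activation patterns divide $\R^S$ into a set $\Omega$ of polyhedra, and $g_\theta(\bz)=\bA_\omega\bz+\bb_\omega$ on $\omega\in\Omega$. For $\bSigma_{\bx}\succ0$, the density is \cite[Theorem~1]{bpb}
\begin{equation}\label{eq:marginal}
p_\theta(\bx)=\sum_{\omega\in\Omega}\phi(\bx;\bb_\omega,\bSigma_{\bx}+\bA_\omega\bA_\omega^T)\,\Phi_\omega(\bx).
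\end{equation}
Here $\phi$ is the Gaussian density, and $\Phi_\omega(\bx)\in[0,1]$ is the mass of $\omega$ under a Gaussian that depends on $\bx$.

Our sharp results concern the class $\cG$ of fully connected DGNs with all hidden widths equal to $m$, real weights and biases of absolute value at most $\beta$, and $\bSigma_{\bx}=\sigma^2I$. For this class we always assume
\[
1\le S,D\le m,\qquad 3\le L\le m,\qquad \beta\in[1,\infty],\qquad\sigma\in[0,1].
\]
It has $W\asymp m^2L$ parameters. Let $R$ be the largest possible number of regions, and let $G\in[m^L,\infty]$ be the gain relative to the noise. Then
\begin{equation}\label{eq:GR}
G\triangleq(\beta m)^L/\sigma,\qquad \log R\asymp SL\log(2m/S)\ \ge\ L\log m .
\end{equation}
The upper estimate on $R$ counts the cells of one hyperplane arrangement per layer. The lower estimate is the bound $R\ge\lfloor m/S'\rfloor^{S'(L-2)}$ of \cite{montufar} with $S'=\min(S,\lfloor m/2\rfloor)$. For comparison, these networks have VC dimension $O(WL\log m)$ as classifiers \cite{bhlm}.

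{\bf Minimum Distance Estimation.}
Let $\TV(P,Q)=\sup_A|P(A)-Q(A)|$. A set $A$ \emph{separates} $Q$ from $Q'$ if $Q(A)-Q'(A)=\TV(Q,Q')$. Let $\mathcal Q$ be a family of laws, and let $\mathcal Y$ be a class of sets, of VC dimension at most $V\ge1$, that contains a separating set for each pair in $\mathcal Q$. Given the empirical law $P_n$ of $n$ independent samples from any $P$, choose $\hat Q\in\mathcal Q$ to minimize $\sup_{A\in\mathcal Y}|Q(A)-P_n(A)|$ within $1/n$. Then \cite{yatracos,dl}
\begin{equation}\label{eq:yatracos}
\E\,\TV(\hat Q,P)\le3\inf_{Q\in\mathcal Q}\TV(Q,P)+C\sqrt{V/n}.
\end{equation}
The proof uses only the triangle inequality and the VC inequality, so $\mathcal Q$ need not be dominated. Our classes $\mathcal Y$ are semialgebraic families, which ensures the required measurability.

\section{Minimax Risk of Deep Generative Networks}

\subsection{The Rate at Every Noise Level}\label{sec:rate}

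The minimax risk is $\mathcal R_n=\inf_{\hat P}\sup_{P\in\cG}\E\,\TV(\hat P,P)$. The infimum is over all estimators based on $n$ independent samples from $P$, whether or not they return a DGN.

\begin{thm}\label{thm:main}
There is an absolute constant $L_0$ such that, for $L\ge L_0$ and $1\le n\le m^{L/10}$,
\[
\mathcal R_n\asymp\min\Big\{1,\sqrt{WH/n}\Big\},
\]
where
\[
H\triangleq\log\min\{G,R\}\asymp\min\Big\{L\log(\beta m)+\log\frac1\sigma,\ \ SL\log\frac{2m}S\Big\}.
\]
In particular, for $m^{-L/40}\le\varepsilon\le c$, the number of samples needed for risk $\varepsilon$ is $\Theta(WH/\varepsilon^2)$.
\end{thm}

To read the formula, take $\beta=1$ and lower the noise. As long as $\sigma\ge m^{-L}$, the effective dimension $WH$ is of order $WL\log m$, as in supervised learning, and the latent dimension plays no role. It then grows like $W\log(1/\sigma)$. So the logarithmic dependence on the noise in covering bounds such as \cite{chae} is real in this range. Once $\sigma$ is below $1/R$, the growth stops at $W\log R$. Removing the noise altogether, or lifting the bound on the weights, costs nothing further.

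For $L=L_0$, $S=m$ and $\sigma=0$, the effective dimension is of order $W^{3/2}$, while the VC dimension is $O(W\log W)$. By Pinsker's inequality, when $n\ge WH$ in Theorem~\ref{thm:main}, every estimator has worst-case Kullback--Leibler risk at least $cWH/n$. The value $W/(2n)$ that underlies AIC is therefore too small, in the worst case, by a factor of order at least $H$.

\subsection{Exposing the Weights through the Latent Variables}\label{sec:lower}

Supervised lower bounds store many bits in each weight and let the network extract them, about $\log m$ bits per layer \cite{bmm,bhlm}. We borrow the storage but not the extraction. Our generator outputs a stored integer $w$ plus a uniform mask, modulo a power of two, which reveals nothing. With probability $\varepsilon$ it first sets one bit of the mask to zero, which leaks the corresponding bit of $w$. The network never computes that bit. It only has to produce the mask, and all latent coordinates can do so in parallel. That sampling can be easier than computing is a known theme in Boolean complexity \cite{viola}.

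For integers $M,K$, a number $\varepsilon\in(0,1/2]$ and an array $u\in\{0,1\}^{M\times K}$, put
\[
w_a=\sum_{k=0}^{K-1}u_{a,k}4^k,\qquad \chi_k(y)=(-1)^{\lfloor y/4^k\rfloor}.
\]
Draw $(a,k)$ uniformly from $\{0,\dots,M-1\}\times\{0,\dots,K-1\}$. Then draw $y\in\{0,\dots,4^K-1\}$ with probability
\begin{equation}\label{eq:hard}
4^{-K}\big(1+\varepsilon\chi_k(y-w_a)\big).
\end{equation}
Let $Q_u$ be the law of the integer $X=4^K(Ka+k)+y$, which encodes $(a,k,y)$.

A biased mask would leak additional information. We obtain exactly uniform digits by folding a pair of Gaussian coordinates around the origin. Folding is also the device used in \cite{montufar,bt}.

\begin{lemma}\label{lem:fold}
Cut the planar sector of angles $[0,\alpha]$, $0<\alpha\le\pi$, into $B$ equal subsectors. There are unit vectors $\bn_j$ and vectors $\boldsymbol a_j$ of length $2$ such that
\[
F(\bp)=\bp+\sum_{j=1}^{B-1}\boldsymbol a_j\,\rho(\langle\bn_j,\bp\rangle)
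\]
maps each subsector orthogonally onto the first. On the sector, $\langle\bn_j,\bp\rangle>0$ exactly when the angle of $\bp$ exceeds $j\alpha/B$. If the angle of $\bp$ is uniform, then the index of its subsector and the angle of $F(\bp)$ are uniform and independent.
\end{lemma}

\begin{lemma}\label{lem:realize}
Assume the hypotheses of Theorem~\ref{thm:main} and let $\zeta=1/(1000n)$. There are integers $M\gtrsim W$ and $K\gtrsim H$ and a positive number $\Delta\ge2\sigma/\zeta$ with the following property. For all $\varepsilon$ and $u$, some generator of $\cG$ has an output $g(\bz)$ that can be coupled with $X\sim Q_u$ so that $g(\bz)=(\Delta X,0,\dots,0)$ with probability at least $1-\zeta$.
\end{lemma}

Each sample carries at most $\varepsilon^2$ nats about the $MK$ bits of $u$, while an accurate estimate must recover most of them. This gives the lower half of Theorem~\ref{thm:main}.

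\begin{prop}\label{prop:lower}
Under the hypotheses of Theorem~\ref{thm:main}, $\mathcal R_n\gtrsim\min\{1,\sqrt{WH/n}\}$.
\end{prop}

\section{Optimal Learning of Deep Generative Networks}

\subsection{Maximum Likelihood}\label{sec:mle}

We begin with the global maximizer of the exact likelihood, which is the target of EM training. The next bound is a standard covering argument in the spirit of \cite{ws,chae}. We include its proof because we need absolute constants and unbounded latent variables.

\begin{prop}\label{prop:mle}
If $\beta<\infty$ and $\sigma>0$, a maximum likelihood estimator over $\cG$ satisfies $\E\,\TV(P_{\hat\theta},P)\lesssim\sqrt{W\log(nG)/n}$ for every $P\in\cG$.
\end{prop}

By Proposition~\ref{prop:lower}, no estimator improves on this by more than a constant when $G\le R$, in the range of Theorem~\ref{thm:main}. Some restriction on the noise is necessary, even if the noise level and the architecture are known.

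\begin{prop}\label{prop:fail}
Take $S=D=1$, one hidden layer of two units, parameters in $[-1,1]$ and known $\sigma$. For every $n\ge2$, if $P$ has generator $|z|/n$ and noise level $\sigma$, then every maximum likelihood estimator satisfies $\liminf_{\sigma\to0}\E\,\TV(P_{\hat\theta},P)\ge c$.
\end{prop}

The cause is related to the spikes in mixture likelihoods \cite{kiefer}. The maximizer spends its flat pieces on individual observations and has too few pieces left to fit the distribution.

\subsection{Minimum Distance Learning on the Latent Partition}\label{sec:mde}

We now allow arbitrary widths, and the activation may be ReLU, a leaky ReLU or the absolute value. Each weight and bias is either a fixed number or one of a list of free real parameters, so convolutions are included. The covariance $\bSigma_{\bx}$ is unknown. It is either zero or positive definite, and it may be constrained to be scalar or diagonal. Here $W$ counts all free parameters, including those of $\bSigma_{\bx}$. Put
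\[
r_\ell=\binom{D^\ell+S}{S},\qquad\Lambda=\sum_{\ell=0}^L\log r_\ell .
\]
There are at most $e^\Lambda$ regions, and $\Lambda\asymp\log R$ for the architecture of $\cG$.

\begin{thm}\label{thm:upper}
For every such architecture and every $n\ge3$, there is an estimator $\hat\theta$ such that, for every law $P$ on $\R^D$,
\[
\E\,\TV(P_{\hat\theta},P)\le3\inf_\theta\TV(P_\theta,P)+C\sqrt{\frac{W(\Lambda+L\log L+\log\log n)}n}.
\]
\end{thm}

{\bf A Polynomial Surrogate.}
The Gaussian masses in \eqref{eq:marginal} are not algebraic in $\theta$. As in piecewise polynomial density estimation \cite{cdss}, we approximate the Gaussian by a polynomial. We do so \emph{before} applying the network, so that the error does not depend on the weights.

Let $\kappa$ be a probability density that equals a strictly positive polynomial of degree $O(\log((S+D)n))$ on an interval $[-a_0,a_0]$, vanishes elsewhere, and is within $1/((S+D)n)$ of $\mathcal N(0,1)$ in total variation (Appendix~\ref{app:upper}). Let $\tilde P_\theta$ be the law obtained by drawing the latent coordinates and the standardized noise coordinates independently from $\kappa$. Then $\TV(\tilde P_\theta,P_\theta)\le1/n$ for all $\theta$. We parametrize nonzero noise by $\Gamma=\bSigma_{\bx}^{-1/2}$, and the surrogate density is
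\begin{equation}\label{eq:surrogate}
\tilde p_\theta(\bx)=\det\Gamma\sum_{\omega\in\Omega}\int_\omega\kappa^{\otimes S}(\bz)\,\kappa^{\otimes D}\big(\Gamma(\bx-\bA_\omega\bz-\bb_\omega)\big)\,d\bz .
\end{equation}
If $\theta$ is noiseless, let $\theta_\tau$ have the same weights and $\Gamma=I/\tau$. Otherwise let $\theta_\tau=\theta$. Define
\[
Y(\theta,\theta')=\{\bx:\tilde p_{\theta_\tau}(\bx)>\tilde p_{\theta'_\tau}(\bx)\text{ for all sufficiently small }\tau>0\}.
\]

\begin{lemma}\label{lem:separate}
The set $Y(\theta,\theta')$ separates $\tilde P_\theta$ from $\tilde P_{\theta'}$.
\end{lemma}

{\bf Integration on a Moving Polytope.}
Each term of \eqref{eq:surrogate} integrates a polynomial over a polytope. As in \cite{bpb}, we triangulate, but we have to follow the triangulation as $\theta$ varies. Below, ``minors'' means minors of all sizes, and signs take values in $\{-,0,+\}$.

\begin{lemma}\label{lem:integral}
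Let $\bM(\theta)$ be a matrix with $S+1$ columns and $\mu$ minors. Suppose that its entries and a function $f(\theta,\bz)$ are polynomials of degree at most $d$, with $d\ge1$, and that $\Pi(\theta)=\{\bz:\bM(\theta)(\bz,1)\ge0\}$ is always bounded. On any set of parameters where every minor has constant sign, $\int_{\Pi(\theta)}f(\theta,\bz)\,d\bz$ is a ratio of two fixed polynomials of degree at most $(2Sd\mu)^C$, with nonvanishing denominator.
\end{lemma}

{\bf Counting the Formulas.}
It remains to count the formulas that occur as $\theta$ varies. Including every conceivable activation pattern, as in \cite{gj}, would cost $W$ times the number of units. Following the entire partition through the layers, as \cite{bmm} follows a sample, would cost $WL\log R$. We avoid both losses with a local form of the sign counting argument of Warren \cite{warren} and Pollack and Roy \cite{pr}. It requires us to follow only $W$ regions at a time.

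\begin{lemma}\label{lem:count}
Let $(f_\alpha)$ be a finite family of polynomials on $\R^W$ of degree at most $d$, with $d\ge1$. Assign to each $\theta$ a set $\cI(\theta)$ of indices. The \emph{type} of $\theta$ is the set $\cI(\theta)$ together with the signs of $f_\alpha(\theta)$ for $\alpha\in\cI(\theta)$. Suppose that any $\theta,\theta'$ of different types give different signs to some $f_\alpha$ with $\alpha\in\cI(\theta)\cap\cI(\theta')$. Then there are at most $(8d)^WN$ types, where $N$ is the number of sets of at most $W$ indices that are contained in some $\cI(\theta)$.
\end{lemma}

When $\cI(\theta)$ is always the full family, we recover the classical fact that $s$ polynomials have at most
\begin{equation}\label{eq:warren}
\big(8ed(1+s/W)\big)^W
\end{equation}
sign vectors. The local form gives the following estimate, from which Theorem~\ref{thm:upper} follows by \eqref{eq:yatracos}.

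\begin{prop}\label{prop:vc}
The class of all sets $Y(\theta,\theta')$ has VC dimension $O\big(W(\Lambda+L\log L+\log\log n)\big)$.
\end{prop}

\subsection{Comparison with Observed Latent Variables}\label{sec:complete}

EM treats $\bz$ as missing data. We can now measure what its absence costs.

\begin{prop}\label{prop:complete}
From $n$ complete pairs $(\bz_i,\bx_i)$, every $P\in\cG$ can be estimated with expected total variation error $O(\sqrt{WL\log(m)/n})$, for all $\beta$ and $\sigma$.
\end{prop}

In the setting of Theorem~\ref{thm:main}, hiding the latent variables therefore multiplies the sample complexity by at least $cH/(L\log m)$. Without noise this factor is of order $S\log(2m/S)/\log m$, which is of order $S$ when $S\le\sqrt m$.

\section{Conclusions}

The statistical dimension of a fully connected ReLU DGN is $W\log\min\{G,R\}$. The latent partition, which makes the exact likelihood expensive to compute, enters the sample complexity only through its logarithm, and that logarithm cannot be removed.

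These are worst-case statements, and we have not optimized the constants, including $L_0$. They do not show that EM finds a global maximizer, and our estimators are not computationally efficient. Statistical query lower bounds already apply to one hidden layer \cite{cll}. Theorem~\ref{thm:upper} also covers very shallow networks, unequal widths and outputs much wider than the hidden layers, but we have not proved matching lower bounds for those cases.

\clearpage
\appendix
\begin{center}\LARGE Supplementary Material\end{center}

\section{Proofs for the Lower Bound}

\subsection{Proof of Lemma~\ref{lem:fold}}

Number the subsectors $0,\dots,B-1$. Let $\bn_j$ be the unit normal to the ray of angle $j\alpha/B$ that points toward larger angles. The claim about signs holds because $\alpha\le\pi$. Set $O_0=I$ and $O_j=O_{j-1}(I-2\bn_j\bn_j^T)$. The reflection sends subsector $j$ onto subsector $j-1$, so $O_j$ sends it onto subsector $0$. With $\boldsymbol a_j=-2O_{j-1}\bn_j$, the sum defining $F$ telescopes to $O_j\bp$ on subsector $j$. Conditionally on $j$, the angle of $O_j\bp$ is uniform on $[0,\alpha/B]$. \qed

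\subsection{Proof of Lemma~\ref{lem:realize}}

If $\beta=\infty$, replace it by a finite value large enough that $G\ge R$. We choose large constants $C_1$, $C_2$ and $L_0$ in that order. Recall that $m\ge L\ge L_0$.

{\bf Sizes.}
Let $m'$ and $T$ be the largest powers of two not exceeding $m/C_1$ and $L/C_2$, respectively. Let $s=\max\{1,\min\{\lfloor S/2\rfloor,m'/2\}\}$, and let $B=2^b\ge2$ be the largest power of two not exceeding $m'/s$. Then
\[
sB\le m',\qquad sb\gtrsim S\log(2m/S),\qquad sb\ge s-1+b\ge\log_2(sB)\ge\tfrac12\log_2m .
\]
Put $M=Tm'^2$, and let $K$ be the largest power of two such that
\begin{equation}\label{eq:K}
2K\le Tsb,\qquad\sigma\,16^K\le(\beta m)^{L/4}.
\end{equation}
By \eqref{eq:GR}, we have $M\gtrsim W$ and $K\gtrsim H$. Also $MK\le m^5$.

We first build a network with unrestricted weights. Two units carry a real number to the next layer. For integers $y$ and $j$, we have $\one\{y\ge j\}=\rho(y-j+1)-\rho(y-j)$, and differences of these give equality tests. For $0\le y\le y_{\max}$ and a bit $e$, we have $ey=\rho(y-y_{\max}(1-e))$. Each quantity named below is written to a layer before it is used.

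{\bf Step 1: random bits.}
Suppose that $S\ge2$. Take $s$ disjoint pairs $(z,z')$ of latent coordinates and form the points $(z,|z'|)$. Their angles are independent and uniform on $[0,\pi]$. Apply Lemma~\ref{lem:fold} to all of them in parallel for $T+10$ rounds. Each round gives $s$ independent uniform digits, that is, $sb$ fair bits. Each bit is a combination of the indicators $\one\{\langle\bn_j,\bp\rangle>0\}$ with coefficients in $\{0,\pm1\}$. After the last round, one more linear threshold tests whether the angle of the first point lies in the initial $\varepsilon$-fraction of its sector. This gives a bit $\gamma_*$ of mean $\varepsilon$, independent of all the others.

In the network, we replace each of these thresholds $\one\{t>0\}$ by the ramp $(\rho(t+\delta)-\rho(t))/\delta$. The two agree unless $-\delta<t\le0$. The folding itself does not use the ramps. After $r$ rounds, each point has density at most $2B^r$ times the standard Gaussian density, so a ramp errs with probability at most $2B^r\delta$. We may therefore take $\delta=\zeta m^{-O(T)}$ so that all ramps are correct with probability at least $1-\zeta/2$.

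If $S=1$, then $s=1$ and $B=m'$. Let $\psi(t)=\operatorname{dist}(t,2\mathbb Z)$, and use the fold
\[
F(t)=Bt+2\sum_{j=1}^{B-1}(-1)^j\rho(Bt-j),
\]
which equals $\psi(Bt)$ on $[0,1]$. Start from $t_0=1/2+z/B$. It lies in $[0,1]$ except with probability at most $2e^{-B^2/8}$, and in that case $F(F(t_0))=\psi(B^2/2+Bz)$. The $j$th Fourier coefficient of $Bz$ modulo $2$ has modulus $e^{-\pi^2j^2B^2/2}$. Hence $F(F(t_0))$ can be coupled to equal a uniform variable on $[0,1]$ except with probability $e^{-cm^2}$. This is at most $\zeta/2$ because $n\le m^{m/10}$. Further folds of a uniform variable give independent uniform digits $\lfloor Bt\rfloor$ and an independent uniform remainder. The bits and ramps are then obtained as before.

The remaining steps are exact whenever the bits are correct.

{\bf Step 2: the index.}
The first ten rounds supply at least $5\log_2m$ bits. Linear combinations of them give independent uniform integers $\ell<T$, $i<m'$, $j<m'$ and $k<K$. We identify $(\ell,i,j)$ with $a=m'^2\ell+m'i+j$. We compute and carry the $2m'$ indicators $\one\{i=i'\}$ and $\one\{j=j'\}$.

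{\bf Step 3: the mask.}
The next $T$ rounds supply bits $\gamma_0,\dots,\gamma_{2K-1}$. As they appear, we add their contributions to the two running sums
\[
U=\sum_{t<2K}2^t\gamma_t,\qquad V=\sum_{k'<K}4^{k'}\gamma_{2k'}\one\{k=k'\}=4^k\gamma_{2k},
\]
and then discard them. This takes $O(sb)$ units per round.

{\bf Step 4: the stored integer.}
In $T$ successive stages, indexed by $\ell'$, we form the $m'$ units
\[
\rho\Big(\sum_{i'}w_{(\ell',i',j')}\one\{i=i'\}-4^K\big(2-\one\{j=j'\}-\one\{\ell=\ell'\}\big)\Big),\qquad j'<m',
\]
and add them to a running sum. Since all stored integers lie in $[0,4^K)$, the final sum is $w_a$.

{\bf Step 5: the output.}
We compute $y'=w_a+U-\gamma_*V$, then $y=y'-4^K\one\{y'\ge4^K\}$, and finally store $X=4^K(Ka+k)+y$ in one unit. Given $(a,k)$, the variable $U-\gamma_*V$ takes the value $t\in\{0,\dots,4^K-1\}$ with probability $4^{-K}(1+\varepsilon\chi_k(t))$. The period of $\chi_k$ divides $4^K$. So, with the ideal bits, $y$ has the law \eqref{eq:hard}.

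The network has width $O(m')$, which is at most $m$ for large $C_1$. Its depth is $O(T)$, which is at most $L/4$ for large $C_2$.

{\bf Step 6: bounding the weights.}
For a unit $v$, consider all paths of nonzero weights that start at an input or a bias and end at $v$. Let $\lambda_v\ge1$ be the largest product of $\max\{1,|\text{weight}|\}$ along such a path, with $\lambda_v=1$ for inputs. By homogeneity of $\rho$, we may divide each unit $v$ by $\lambda_v$. A weight $w$ from $v'$ to $v$ becomes $w\lambda_{v'}/\lambda_v$, and a bias is divided by $\lambda_v$. All parameters then lie in $[-1,1]$.

A path crosses at most one ramp, since nothing computed from the bits feeds back into the folding. It meets at most two factors of order up to $4^K$. The first occurs on entering $U$, $V$, a unit of Step~4 or the product $\gamma_*V$ (the weight from $V$ into that product is $1$). The second occurs in forming $y$ or $X$. All remaining factors are $m^{O(1)}$ per layer. Thus the output unit is divided by at most $\lambda=m^{O(T)}16^K/\zeta$, uniformly in $u$ and $\varepsilon$.

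Copy this unit $m$ times. Each unused layer can then multiply it by any positive factor up to $\beta m$. We can therefore make the first output coordinate equal to $\Delta X$ with $\Delta=(\beta m)^{L/2}/\lambda$, and set the other coordinates to zero. By \eqref{eq:K} and $n\le m^{L/10}$,
\[
\frac{2\sigma}{\zeta\Delta}\le\frac{2m^{O(T)}}{\zeta^2(\beta m)^{L/4}}\le m^{O(T)+L/5-L/4}\le1
\]
for large $C_2$, since the constants in $O(T)$ do not depend on $C_2$. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}

Let $d=MK$, which is at least $100$ for large $L_0$. Take $\varepsilon=\min\{1/2,\sqrt{d/n}/10\}$. Then $\zeta\le\varepsilon/500$.

Modulo the period $2\cdot4^k$ of $\chi_k$, we have $w_a\equiv u_{a,k}4^k+r$ with $0\le r<4^k/3$. A shift by $r$ changes $\chi_k$ on a fraction $r/4^k$ of the integers. Hence
\[
\E_{Q_u}[\chi_k(y)\mid a,k]=\varepsilon(-1)^{u_{a,k}}(1-2r/4^k),\qquad\text{with }1-2r/4^k\ge1/3 .
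\]
If $u_{a,k}\ne u'_{a,k}$, the two conditional laws of $y$ are therefore at distance at least $\varepsilon/3$. By the Varshamov--Gilbert bound \cite[Lemma~2.9]{tsybakov}, there is a set $\mathcal U$ of at least $2^{d/8}$ arrays, any two of which differ in at least $d/8$ entries. For distinct $u,u'\in\mathcal U$, we get $\TV(Q_u,Q_{u'})\ge\varepsilon/24$.

Let $P_u\in\cG$ be the law given by Lemma~\ref{lem:realize}. By Chebyshev's inequality, the first noise coordinate has magnitude at least $\Delta/2$ with probability at most $\zeta$. So rounding $x_1/\Delta$ turns $P_u$ into a law within $2\zeta$ of $Q_u$. It follows that
\begin{equation}\label{eq:sep}
\TV(P_u,P_{u'})\ge\varepsilon/24-4\zeta\ge\varepsilon/30 .
\end{equation}

Let $P_u^\circ$ be the law of $(\Delta X,0,\dots,0)+\boldsymbol\epsilon$ with $X\sim Q_u$. Define $P^\circ$ in the same way with $X$ uniform on $\{0,\dots,d4^K-1\}$. The $\chi^2$ divergence of $Q_u$ from this uniform law is $\varepsilon^2$. By data processing, $\KL(P_u^\circ\|P^\circ)\le\varepsilon^2$. If $u$ is uniform on $\mathcal U$, Fano's inequality shows that any guess of $u$ from $n$ samples of $P_u^\circ$ is wrong with probability at least
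\[
1-\frac{n\varepsilon^2+\log2}{(d/8)\log2}\ge\frac34 .
\]
Since $\TV(P_u,P_u^\circ)\le\zeta$, a guess from $n$ samples of $P_u$ is wrong with probability at least $3/4-n\zeta\ge1/2$. Given an estimator $\hat P$, guess the $u$ for which $P_u$ is closest to $\hat P$. By \eqref{eq:sep}, a wrong guess implies $\TV(\hat P,P_u)\ge\varepsilon/60$. Thus $\mathcal R_n\ge\varepsilon/120$, and $d\gtrsim WH$. \qed

\section{Proofs for Maximum Likelihood}

\subsection{Proof of Proposition~\ref{prop:mle}}

Induction over the layers gives, for $\theta,\theta'\in[-\beta,\beta]^W$,
\begin{equation}\label{eq:lip}
|g_\theta(\bz)|\le G^C(1+|\bz|),\qquad|g_\theta(\bz)-g_{\theta'}(\bz)|\le G^C(1+|\bz|)\,|\theta-\theta'|_\infty .
\end{equation}
Fix $\bx$. Let $\pi_0$ be the prior and let $\pi\propto e^{-E}\pi_0$ be the posterior, where $E(\bz)=|\bx-g_\theta(\bz)|^2/(2\sigma^2)\ge0$. Jensen's inequality gives $\KL(\pi\|\pi_0)\le-\log\E_{\pi_0}e^{-E}\le\E_{\pi_0}E$. By the Donsker--Varadhan inequality,
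\[
\tfrac14\E_\pi|\bz|^2\le\E_{\pi_0}E+\tfrac S2\log2\le G^C(1+|\bx|)^2 .
\]
Along a segment in parameter space, the derivative of $\log p_\theta(\bx)$ is almost everywhere the posterior mean of the derivative of $-E$. So $\theta\mapsto\log p_\theta(\bx)$ is Lipschitz for the sup norm, with constant $J(\bx)=G^C(1+|\bx|)^3$. After enlarging $C$, we have $\E_PJ\le G^C$.

Take a grid in $[-\beta,\beta]^W$ of mesh $1/(nG^C)$. The logarithm of its size is $O(W\log(nG))$. Let $p$ be the density of $P$, let $h^2_\theta=1-\int\sqrt{p_\theta p}$, and put
\[
Z_\theta=nh_\theta^2+\frac12\sum_{i=1}^n\log\frac{p_\theta(\bx_i)}{p(\bx_i)} .
\]
Then $\E e^{Z_\theta}\le1$, so the maximum of $Z_\theta$ over the grid has expectation $O(W\log(nG))$. Let $\bar\theta$ be the grid point nearest to $\hat\theta$. The log-likelihood ratio is nonnegative at $\hat\theta$, so its expectation at $\bar\theta$ is at least $-1$. Hence $\E h_{\bar\theta}^2\lesssim W\log(nG)/n$. Finally, $\TV(P_{\bar\theta},P)\le\sqrt2\,h_{\bar\theta}$, and \eqref{eq:lip} gives $\TV(P_{\hat\theta},P_{\bar\theta})\le\E_{\pi_0}|g_{\hat\theta}-g_{\bar\theta}|/\sigma\le1/n$. \qed

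\subsection{Proof of Proposition~\ref{prop:fail}}

Write $x_i=y_i+\sigma\xi_i$, with $y_i=|z_i|/n$ and $\xi_i$ standard Gaussian. By Chebyshev's inequality, with probability at least $1/2$ the $y_i$ are distinct points of $(0,1)$. Fix such an outcome $(y,\xi)$ and let $\sigma\to0$. In this proof, the positive constants $c',C'$ and the $o(1)$ terms may depend on the outcome.

The network $y_{\min}+\rho(z)-\rho(z-y_{\max}+y_{\min})$ produces atoms at $y_{\min}$ and $y_{\max}$ and a positive density between them. Its likelihood is therefore at least $c'\sigma^{-2}$.

Any network in the class has at most three affine pieces $a_jz+b_j$. By \eqref{eq:marginal}, its density is at most $\sum_j\phi(x;b_j,s_j^2)$, where $s_j^2=\sigma^2+a_j^2$. The $j$th term is at most $\min\{1/s_j,1/|x-b_j|\}$, so it is at most $C'$ at all observations but one. Hence the likelihood is at most $C'\prod_j(1+1/s_j)$. Each factor is at most $2/\sigma$. At a maximizer, the two smallest $s_j$ must therefore be at most $C'\sqrt\sigma$.

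Let $e=\TV(P_{\hat\theta},P)$. Keep the piece with the largest $s_j$. Up to $o(1)$, the others send their mass into at most two intervals of length $o(1)$. These intervals have $P$-mass $o(1)$, because $P$ converges in total variation to a half-normal law. So the other pieces have total prior mass at most $e+o(1)$. Extending the kept piece to all of $\R$ changes $P_{\hat\theta}$ by at most $e+o(1)$ and makes it Gaussian.

Thus $2e+o(1)\ge c_0$, where $c_0$ is the total variation distance from a half-normal law to the family of Gaussians. This distance does not depend on the scale. It is positive because the Gaussians are closed in total variation. Fatou's lemma gives the claim with $c=c_0/4$. \qed

\section{Proofs for Minimum Distance Learning}\label{app:upper}

We first construct $\kappa$. Let $\delta=1/((S+D)n)$ and $a_0^2=2\log(C/\delta)$. Let $k$ be the least even integer above $e^2a_0^2/2$. On $[0,a_0^2/2]$, the Taylor polynomial of $e^{-t}$ of degree $k$ is at least $e^{-t}$, and it exceeds $e^{-t}$ by at most $t^{k+1}/(k+1)!\le e^{-k}$. Substitute $t=z^2/2$, restrict to $[-a_0,a_0]$ and normalize. The total variation error is $O(e^{-a_0^2/2}+a_0e^{-k})$, which is at most $\delta$ for large $C$.

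\subsection{Proof of Lemma~\ref{lem:separate}}

Let $\nu=\mathrm{Leb}+\tilde P_\theta+\tilde P_{\theta'}$ and $\kappa_\tau(\bx)=\tau^{-D}\kappa^{\otimes D}(\bx/\tau)$. Let $f$ be a bounded Borel function. By the Besicovitch differentiation theorem for the sup norm \cite[\S\S2.8--2.9]{federer}, for $\nu$-almost every $\bx$ the $\nu$-average of $|f-f(\bx)|$ over cubes centered at $\bx$ tends to zero with their side. The kernel $\kappa_\tau$ is supported on a centered cube, and the ratio of its maximum to its minimum there does not depend on $\tau$. Therefore
\begin{equation}\label{eq:besicovitch}
\frac{\kappa_\tau*(f\nu)}{\kappa_\tau*\nu}\longrightarrow f\qquad\nu\text{-almost everywhere}.
\end{equation}
We claim that $\tilde p_{\theta_\tau}/(\kappa_\tau*\nu)\to f_\theta\triangleq d\tilde P_\theta/d\nu$ almost everywhere. For noiseless $\theta$, this is \eqref{eq:besicovitch} with $f=f_\theta$. For noisy $\theta$, apply \eqref{eq:besicovitch} to $f=d\mathrm{Leb}/d\nu$ and multiply by $\tilde p_\theta$. The same holds for $\theta'$. Up to $\nu$-null sets, we conclude that $\{f_\theta>f_{\theta'}\}\subseteq Y(\theta,\theta')\subseteq\{f_\theta\ge f_{\theta'}\}$. \qed

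\subsection{Proof of Lemma~\ref{lem:integral}}

View the rows of $\bM$ as affine functions of $\bz$. A vertex of $\Pi$ is a common zero of $S$ rows with independent linear parts at which all other rows are nonnegative. By Cramer's rule, the value of another row at that zero is, up to a fixed sign, a ratio of two minors. So the signs of the minors determine which sets of rows give vertices and which rows vanish at each vertex. They therefore determine the face lattice and the dimension of $\Pi$. If $\Pi$ is empty or has dimension below $S$, the integral is zero throughout.

Otherwise, use the barycentric subdivision. It has one simplex for each chain of faces $F_0\subset\dots\subset F_S=\Pi$ with $\dim F_j=j$. The corners of this simplex are the averages $\boldsymbol c_j$ of the vertices of $F_j$. For $1\le j\le S$, choose a row $h_j$ that vanishes on $F_{j-1}$ but not on all of $F_j$. This choice depends only on the incidences. The matrix with entries $\nabla h_j\cdot(\boldsymbol c_i-\boldsymbol c_0)=h_j(\boldsymbol c_i)$, $1\le i,j\le S$, is triangular with positive diagonal. Hence $\det(\boldsymbol c_i-\boldsymbol c_0)_i$ has the sign of $\det(\nabla h_j)_j$, which is constant.

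Changing variables to the standard simplex now expresses the integral as a fixed polynomial, of degree at most $d+S$, in $\theta$ and the coordinates of the vertices. These coordinates have a common nonvanishing denominator, the product of the nonzero $S\times S$ minors of the linear part. That denominator and the corresponding numerators have degree at most $\mu Sd$. The degree bound follows. \qed

\subsection{Proof of Lemma~\ref{lem:count}}

Choose one representative $\theta_i$ of each of the finitely many types. Choose numbers $\eta_\alpha>0$ with two properties:
\begin{itemize}
\item $2\eta_\alpha<|f_\alpha(\theta_i)|$ whenever $f_\alpha(\theta_i)\ne0$;
\item no $\theta$ satisfies $f_\alpha(\theta)\in\{\pm\eta_\alpha,\pm2\eta_\alpha\}$ for $W+1$ distinct indices $\alpha$.
\end{itemize}
Almost every sufficiently small choice works, since a polynomial image of $\R^W$ in $\R^{W+1}$ has measure zero.

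Define $X_i\subseteq\R^W$ by imposing, for each $\alpha\in\cI(\theta_i)$, the constraint $f_\alpha\ge2\eta_\alpha$, $|f_\alpha|\le\eta_\alpha$ or $f_\alpha\le-2\eta_\alpha$, according to the sign of $f_\alpha(\theta_i)$. These sets are closed and nonempty. By the hypothesis on types, they are pairwise disjoint.

Take a point of $X_i$ at which the set $J\subseteq\cI(\theta_i)$ of tight constraints is as large as possible. Then $|J|\le W$. Let $c_\alpha$ be the value of $f_\alpha$ at this point, and let $Z$ be the connected component through it of $\{f_\alpha=c_\alpha\text{ for all }\alpha\in J\}$. By maximality, no constraint outside $J$ is tight at any point of $Z\cap X_i$. Thus $Z\cap X_i$ is both open and closed in $Z$, and $Z\subseteq X_i$.

It follows that the triple $(J,(c_\alpha),Z)$ determines $i$. There are at most $N$ choices of $J$ and at most $4^W$ choices of the values. By Milnor's theorem \cite{milnor}, a real algebraic set in $\R^W$ defined by equations of degree at most $d$ has at most $d(2d-1)^{W-1}\le(2d)^W$ components. \qed

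\subsection{Proof of Proposition~\ref{prop:vc}}

Fix points $\bx_1,\dots,\bx_t$. We first count the subsets that pairs of noisy parameters cut out. We may assume that every free parameter is used, so $W\le e^{C\Lambda}$. Also $S,D,L\le e^\Lambda$.

{\bf Admissible patterns.}
A \emph{prefix} of length $\ell$ is a list $\bq=(\bq^1,\dots,\bq^\ell)$ that declares each pre-activation of the first $\ell$ layers positive or nonpositive. A \emph{pattern} is a prefix of length $L-1$. Freezing the activations according to a prefix $\bq$ makes the next layer's pre-activation an affine function $\bM_{\bq}(\theta)(\bz,1)$ on all of $\R^S$. The entries of $\bM_{\bq}$ are polynomials in $\theta$ of degree at most $L$.

The empty prefix is \emph{admissible} at every $\theta$. An extension $(\bq,\bq^\ell)$ is admissible at $\theta$ if $\bq$ is admissible and $\bM_{\bq}(\theta)(\bz,1)$ conforms to $\bq^\ell$ for some $\bz\in\R^S$. Every nonempty region has an admissible pattern, and every admissible prefix extends to an admissible pattern. We use two further facts.

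(a) An admissible prefix of length $\ell-1$ has at most $\sum_{j\le S}\binom{D^\ell}j\le r_\ell$ admissible extensions. Indeed, after all the offsets are lowered slightly, each extension is realized by an open cell of a hyperplane arrangement. So at most $e^\Lambda$ patterns are admissible at any $\theta$.

(b) The signs of the minors of $\bM_{\bq}$ determine these extensions. To see this, homogenize the system, adding a strict inequality for the last coordinate. By Motzkin's transposition theorem, the system is infeasible exactly when the signed rows have a nonnegative linear dependence that involves a strict row. Such a dependence can be chosen with a minimal dependent set of rows as its support. These sets, and the signs of their coefficients, are determined by the signs of the minors through Cramer's rule.

The matrix for layer $\ell$ has fewer than $\binom{D^\ell+S+1}{S+1}\le r_\ell^2$ minors.

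{\bf Types.}
For a pattern $\bq$ and $i\le t$, let $\bM_{\bq,i}(\theta)$ be the matrix of the following weak inequalities in $\bz$: those prescribed by $\bq$ for all hidden units, together with
\[
|\bz|_\infty\le a_0,\qquad|\Gamma(\bx_i-\bA_{\bq}\bz-\bb_{\bq})|_\infty\le a_0 .
\]
It has at most $2\sum_{\ell=0}^LD^\ell$ rows. Since $\binom{j+k+S}S\le\binom{j+S}S\binom{k+S}S$, it has at most $e^{4\Lambda}$ minors.

Index the minors of all the matrices $\bM_{\bq}$ (for prefixes shorter than $L-1$) and $\bM_{\bq,i}$ (for patterns) by their matrix and position. They have degree at most $d=(S+1)(L+1)$. Let $\cI(\theta)$ consist of the indices whose $\bq$ is admissible at $\theta$. Suppose that $\theta$ and $\theta'$ give the same sign to all their common indices. By (b) and induction on the length, they have the same admissible prefixes, and hence the same type. So Lemma~\ref{lem:count} applies.

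{\bf The number of types.}
Let $N_\ell$ be the number of ordered $W$-tuples of prefixes of length $\ell$ that are all admissible at some common $\theta$. Then $N_0=1$. Fix such a tuple of prefixes of length $\ell-1$. Its matrices have at most $Wr_\ell^2$ minors in total. By \eqref{eq:warren}, these have at most $(8ed(1+r_\ell^2))^W$ sign vectors. By (a) and (b), each sign vector allows at most $r_\ell^W$ extensions of the tuple. Since $S+1\le r_\ell$, we obtain
\[
N_\ell\le N_{\ell-1}(CLr_\ell^4)^W,\qquad\text{so}\qquad\log N_{L-1}\lesssim W(\Lambda+L\log L).
\]
Any set of at most $W$ indices in $\cI(\theta)$ comes from some $W$-tuple of patterns admissible at $\theta$ and from their prefixes. One such tuple accounts for at most $W(t+L)e^{4\Lambda}$ indices. Thus $N\le N_{L-1}\big(e(1+(t+L)e^{4\Lambda})\big)^W$, and Lemma~\ref{lem:count} gives
\begin{equation}\label{eq:types}
\log(\text{number of types})\lesssim W(\Lambda+L\log L+\log t).
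\end{equation}

{\bf Comparing densities.}
On a fixed type, we may write \eqref{eq:surrogate} at $\bx_i$ as a sum over the fixed set of admissible patterns. A row declared positive by an admissible pattern is not identically zero. So replacing its strict inequality by a weak one changes the domain of integration only by a null set. Each term is therefore the integral, over the polytope of $\bM_{\bq,i}$, of a polynomial of degree at most $e^{C\Lambda}\log n$. By Lemma~\ref{lem:integral} and (a), the value $\tilde p_\theta(\bx_i)$ is a fixed rational function of degree at most $e^{C\Lambda}(\log n)^C$ on each type.

On a pair of types, the $t$ comparisons $\tilde p_\theta(\bx_i)>\tilde p_{\theta'}(\bx_i)$ are thus decided by the signs of $t$ polynomials in $2W$ variables, with a degree bound of the same form. By \eqref{eq:warren} and \eqref{eq:types}, the logarithm of the number of subsets cut out is at most
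\begin{equation}\label{eq:growth}
CW(\Lambda+L\log L+\log\log n+\log t).
\end{equation}

Noiseless parameters add no further subsets. Indeed, $\tau\mapsto\tilde p_{\theta_\tau}(\bx_i)$ is rational on each of finitely many intervals, so all $t$ comparisons are constant for small $\tau$. One small value of $\tau$ therefore gives a noisy pair that cuts out the same subset.

If the points are shattered, then $t\log2$ is at most \eqref{eq:growth}. Since $\log W\lesssim\Lambda$, this forces $t\lesssim W(\Lambda+L\log L+\log\log n)$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

By Lemma~\ref{lem:separate} and Proposition~\ref{prop:vc}, inequality \eqref{eq:yatracos} applies to the family $\{\tilde P_\theta\}$ with $V\lesssim W(\Lambda+L\log L+\log\log n)$. Let $\hat\theta$ be the selected parameter. Replacing $\tilde P$ by $P$ on both sides costs at most $4/n$. \qed

\subsection{Proof of Proposition~\ref{prop:complete}}

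The set $\{(\bz,\bx):|\bx-g_\theta(\bz)|^2<|\bx-g_{\theta'}(\bz)|^2\}$ separates the two joint laws. For $\sigma>0$, it is the set where the first density is larger. For $\sigma=0$, it has probability $\Pr(g_\theta(\bz)\ne g_{\theta'}(\bz))$ under the first law and probability zero under the second.

We bound the VC dimension of these sets as in \cite{bmm,bhlm}. Fix $t$ points. Given the activations of the earlier layers at these points, the $tm$ pre-activations of a layer are polynomials of degree at most $L$. Apply \eqref{eq:warren} to each layer of each of the two networks, and once more to the final comparisons. Shattering implies $2^t\le(CL(1+tm/W))^{2WL}$, and hence $t\lesssim WL\log m$. Now apply \eqref{eq:yatracos} and take the marginal of $\bx$, which does not increase total variation. \qed

\section{Proof of Theorem~\ref{thm:main}}

The lower bound is Proposition~\ref{prop:lower}. The upper bound is trivial for $n<3$, so let $n\ge3$.

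If $G\le R$, then $\beta<\infty$ and $\sigma>0$. Since $n\le m^L\le G$, Proposition~\ref{prop:mle} gives $\mathcal R_n\lesssim\sqrt{W\log(G)/n}$.

If $G>R$, apply Theorem~\ref{thm:upper} to the same architecture with unrestricted weights and scalar noise. This class contains $\cG$. By \eqref{eq:GR},
\[
\Lambda\le(L+1)S\log(2em/S)\lesssim\log R,\qquad L\log L+\log\log n\lesssim L\log m\lesssim\log R .
\]
Hence $\mathcal R_n\lesssim\sqrt{W\log(R)/n}$.

Finally, $WH\lesssim m^5$. So for $\varepsilon\ge m^{-L/40}$ and large $L_0$, the sample size $CWH/\varepsilon^2$ is at most $m^{L/10}$. The statement about sample complexity follows. \qed

\end{document}
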